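# Conservative Deterministic Models of Nondeterminism

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Bjorndahl's topological semantics for propositional dynamic logic (PDL), programs are functions, and an outcome is possible when no observation excludes it. Such deterministic models answer many questions that the nondeterministic systems they explain leave open. This paper studies that surplus, for finitely many atomic programs interpreted by total open functions, in a language with regular operations on deterministic executions. We prove that every serial PDL model has a *conservative* deterministic realization: in it, each statement about what cannot be ruled out is equivalent to a PDL formula, computed independently of the model. With two programs, conservativity can force correlations between the outcomes of alternative executions. We also obtain a converse to Bjorndahl's embedding: a formula of the deterministic language is invariant under observational bisimulation exactly when it is equivalent to a formula of PDL with the topological modality. Over Aleksandrov spaces, the same holds for first-order logic with regular path predicates.

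## 1 Introduction

*Propositional dynamic logic* (PDL) describes a nondeterministic program by saying which outcomes it may have. Bjorndahl [1] proposed an explanation of this "may". The program is really a function on a richer state space, a topology records the observations available to an agent, and an outcome is possible when no observation excludes it. He showed that every serial PDL model can be explained in this way using open functions, and so embedded PDL with sequencing in a version of *dynamic topological logic* [2].

What does such an explanation commit us to? Once hidden states are admitted, we can ask whether one of them makes a coin land heads forever, or whether a single one would give heads in each of two alternative experiments. The nondeterministic model does not answer these questions, but every deterministic model of it does. This raises two problems. Can the hidden states be chosen so that talk about them draws no observable distinction beyond those of PDL? And which statements about hidden states are independent of the choice?

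We solve both problems for finitely many atomic programs, interpreted by total open functions. Our deterministic language allows tests, sequencing, union and iteration. In particular, it covers the conditionals and loops that Bjorndahl proposes for further study.

- Every serial PDL model has a *conservative* deterministic realization. There, "$\varphi$ cannot be ruled out" is equivalent to a PDL formula for every deterministic $\varphi$ simultaneously, by one computable translation that works for all models (Theorem 1).
- With at least two programs, some serial model has no conservative realization in which outcomes can be freely combined. This excludes Bjorndahl's construction, and also realizations by independent chances (Theorem 2).
- PDL with the topological modality is exactly the observationally invariant part of the deterministic language (Theorem 3). Over Aleksandrov spaces, it is also exactly the invariant part of first-order logic with regular path predicates (Theorem 4).

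Existence results for deterministic hidden-variable models are familiar in other settings [3,4]. Our concern is what those models make definable. The characterizations follow the pattern of van Benthem's theorem [5] and the Janin–Walukiewicz theorem [6]. The closest predecessor is Carreiro's theorem that PDL is the bisimulation-invariant fragment of weak chain logic [7]. In these results, the bisimulations respect the transitions that the richer language describes. Ours respect only the sets of possible outcomes, while the richer language describes the actual outcomes.

Hidden information cannot in general be quantified away within PDL, since closing PDL under bisimulation quantifiers gives the whole modal $\mu$-calculus [8]. PDL does have Craig interpolation [9], which removes auxiliary symbols from valid implications and may offer another route to Theorem 3. Theorem 1, however, also covers formulas whose truth depends on the hidden state.

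Section 2 introduces the two languages and some motivating examples. Section 3 presents conservative realizations and the obstruction to free ones. Section 4 gives the characterization theorems, and Section 5 lists open questions. The longer arguments appear in Appendix A.

## 2 Review and Motivation

Let PROP be a countable set of atoms and $\Pi$ a finite nonempty set of atomic programs. An **open model** is a tuple $\mathcal X=(X,\mathcal T,(f_a)_{a\in\Pi},v)$, where $(X,\mathcal T)$ is a topological space, $v$ is a valuation, and each $f_a:X\to X$ maps open sets to open sets. Continuity is not required. Openness expresses a form of perfect recall, and is the condition used in [1] to validate the sequencing axiom. For a word $\sigma\in\Pi^*$, we write $f_\sigma$ for the result of executing its letters in order. The empty word is $\emptyset$.

The **deterministic language** $\mathcal L_{det}$ is given by

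$$\varphi::=p\mid\neg\varphi\mid\varphi\wedge\varphi\mid\langle\pi\rangle\varphi,
\qquad
\pi::=\dot a\mid\epsilon\mid\varphi?\mid\pi;\pi\mid\pi\cup\pi\mid\pi^*,$$

where $p\in\mathrm{PROP}$ and $a\in\Pi$. The step $\dot a$ is the actual execution of $a$, and $\epsilon$ is a topological step. Programs denote monotone operators on subsets of $X$:

$$\begin{aligned}
[\![\dot a]\!]A&=f_a^{-1}(A), & [\![\pi;\pi']\!]A&=[\![\pi]\!][\![\pi']\!]A,\\
[\![\epsilon]\!]A&=cl(A), & [\![\pi\cup\pi']\!]A&=[\![\pi]\!]A\cup[\![\pi']\!]A,\\
[\![\varphi?]\!]A&=[\![\varphi]\!]\cap A, & [\![\pi^*]\!]A&=\textstyle\bigcap\{B: A\cup[\![\pi]\!]B\subseteq B\}.
\end{aligned}$$

We put $[\![\langle\pi\rangle\varphi]\!]=[\![\pi]\!][\![\varphi]\!]$. This treatment of iteration over a topology follows [10]. We write $[\pi]$ for $\neg\langle\pi\rangle\neg$, $\bigcirc_a$ for $\langle\dot a\rangle$, $\Diamond$ for $\langle\epsilon\rangle$, and $\Box$ for $[\epsilon]$. Thus $\Diamond\varphi$ says that $\varphi$ cannot be ruled out. The "henceforth" operator of [2] is $[\dot a^*]$, and the test programs of [1] have the form $(\Box\varphi)?$.

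We abbreviate the program $\epsilon;\dot a$ by $a$. This gives Bjorndahl's interpretation of nondeterminism:

$$\langle a\rangle\varphi\equiv\Diamond\bigcirc_a\varphi.$$

The language $\mathcal L_{PDL}$ is the fragment of $\mathcal L_{det}$ whose basic steps are $\epsilon$ and the undotted programs $a$.

This fragment also has a relational semantics. An **ordered PDL model** is a tuple $M=(W,\le,(R_a)_{a\in\Pi},v)$ in which $\le$ is a preorder, each $R_a$ is serial, and

$$w\le w'\mathrel{R_a}u\le u'\quad\text{implies}\quad w\mathrel{R_a}u'.$$

We interpret $a$ by $R_a$, $\epsilon$ by $\le$, and compound programs as usual [11]. When $\le$ is equality, we call $M$ **standard**. Standard models are just serial PDL models, and on them $\mathcal L_{PDL}$ is ordinary PDL.

A space is **Aleksandrov** if every point $x$ has a least neighbourhood ${\uparrow}x$. Its open sets are then the up-sets of the preorder given by $x\le y$ iff $y\in{\uparrow}x$. In an open Aleksandrov model, all programs can be read relationally, with $\epsilon$ as $\le$ and $\dot a$ as the graph of $f_a$. Setting $R_a(x)=f_a({\uparrow}x)$ yields an ordered PDL model, the **shadow** of $\mathcal X$. A model and its shadow agree on $\mathcal L_{PDL}$.

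To see what the shadow forgets, consider a coin: a two-state standard model in which $a$ can always produce heads or tails. We may take as hidden states all infinite sequences of outcomes, with $f_a$ the shift and only the first entry observable. We may equally take just the sequences with infinitely many tails. At a heads state, the formula

$$\Diamond[\dot a^*]\mathit{heads}$$

is true under the first choice and false under the second. With two tossing programs, even

$$\Diamond(\bigcirc_a\mathit{heads}\wedge\bigcirc_b\mathit{heads})$$

is left open. Each program must be able to produce heads, but no single hidden state need make both do so.

## 3 Realizations and Conservativity

### 3.1 Realizations

A **realization** of an ordered PDL model $M$ consists of a set $X$, functions $f_a:X\to X$, and a surjection $\rho:X\to W$ such that, for all $w$ and $a$,

$$f_a(\rho^{-1}({\uparrow}w))=\rho^{-1}(R_a(w)).$$

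We pull the valuation back along $\rho$, and take the preimages of up-sets as open sets. The result is an open Aleksandrov model. In its shadow, $x\le y$ iff $\rho(x)\le\rho(y)$, and $xR_ay$ iff $\rho(x)R_a\rho(y)$. Hence $\rho$ is a bisimulation between the shadow and $M$. Every open Aleksandrov model realizes its own shadow through the identity.

Following [1], a **network** through $M$ is a map $P:\Pi^*\to W$ with $P(\sigma)\mathrel{R_a}P(\sigma a)$ for all $\sigma$ and $a$. A **plan** is defined in the same way, except that its domain is a finite, nonempty, prefix-closed set of words. In both cases $P(\emptyset)$ is the **root**. Each state $x$ of a realization determines the network $\sigma\mapsto\rho(f_\sigma(x))$. Bjorndahl's realization of a standard model takes all networks as its states.

### 3.2 Conservative Realizations

A realization is **conservative** if, for each $\varphi\in\mathcal L_{det}$, the set $\rho([\![\varphi]\!])$ is definable in $M$ by a formula of $\mathcal L_{PDL}$.

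**Theorem 1.** *For each finite nonempty $\Pi$ there is a computable translation $\varphi\mapsto\varphi^\flat$ from $\mathcal L_{det}$ to $\mathcal L_{PDL}$ with the following property. Every ordered PDL model $M$, and in particular every serial PDL model, has a realization in which*

$$\rho([\![\varphi]\!])=[\![\varphi^\flat]\!]_M\qquad\text{for all }\varphi\in\mathcal L_{det}.$$

*Consequently, $\Diamond\varphi\leftrightarrow\Diamond\varphi^\flat$ holds throughout this realization.*

The proof occupies Appendices A.1–A.4. The difficulty is that a hidden state must answer every sequence of programs. Asking whether some network satisfies $\varphi$ is therefore like asking whether Nature has a winning strategy, which PDL cannot in general express. We avoid this by admitting only certain networks, in three steps.

First, a diamond formula is witnessed along a single sequence of programs. Finitely many such formulas, if jointly achievable, are achieved by a plan with boundedly many branches, and PDL can search for such plans. If the achieved set is *maximal*, the remaining formulas are false however the plan is continued. No game has to be solved to ensure their falsity.

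Second, a realization must let us reach each admitted network from every predecessor of its root. This forces us to admit more networks, but it constrains only one program at a time. We can therefore enlarge the supply by a linear recursion, which stays within PDL [12].

Third, we treat the formulas one after another. The bounds on branching grow fast enough for each stage to honour all earlier commitments, and the realization is the limit.

For one program, choosing maximal sets resembles restricting to topologically generic paths [13,14]. Our ranking of branching recursions is a version of the Strahler number, which plays a similar role in [15]. The stagewise construction is in the spirit of Gaifman's definable types [16].

Say that $M$ **settles** $\varphi$ at $w$ if $\varphi$ has the same truth value at every state over $w$ in every realization of $M$.

**Corollary 1.** *If an ordered PDL model $M$ settles $\varphi$ at $w$, then the settled value is the value of $\varphi^\flat$ at $w$.*

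*Proof.* Evaluate $\varphi$ in the realization of Theorem 1. ∎

Since this holds model by model, it applies unchanged to any restricted class of PDL models, such as the finite ones.

### 3.3 Conservativity and Chance

Call a realization **free** if every plan through $M$ extends to the network of one of its states. Bjorndahl's realization is free. So is any realization that accommodates independent chances. Indeed, suppose that every edge has positive probability, and that a network is drawn by making a fresh choice for each word. Given its root, each plan has positive probability, so every set of networks of probability one contains an extension of it.

**Theorem 2.** *If $|\Pi|\ge2$, there is a countable, finitely branching serial PDL model that has no realization which is both free and conservative.*

The proof is in Appendix A.5. Any conservative explanation of this model must exclude some finite combination of individually possible outcomes. The hypothesis on $\Pi$ is necessary: with one program, plans are paths, so every realization of a standard model is free and Theorem 1 applies.

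## 4 Observation and Invariance

### 4.1 The Modal Characterization

We adapt topological bisimulations [17] so that they compare possible outcomes. An **observational bisimulation** between open models $\mathcal X$ and $\mathcal X'$ is a relation $Z\subseteq X\times X'$ such that, whenever $xZx'$:

1. $x$ and $x'$ satisfy the same atoms;
2. if $(h,h')$ is $(\mathrm{id},\mathrm{id})$ or one of the pairs $(f_a,f'_a)$, then for every open $U\ni x$ there is an open $U'\ni x'$ with $h'(U')\subseteq Z(h(U))$;
3. condition 2 also holds with the two models exchanged.

Between Aleksandrov models, these are exactly the ordinary bisimulations between shadows. A formula is **invariant** over a class of models if it has the same truth value at any two points related by an observational bisimulation between members of the class.

To pass from Aleksandrov spaces to arbitrary ones, we use the following lemma, proved in Appendix A.6.

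**Lemma 1.** *Every formula of $\mathcal L_{det}$ that is satisfiable in an open model is satisfiable in an open Aleksandrov model.*

**Theorem 3.** *For $\varphi\in\mathcal L_{det}$, the following are equivalent:*

1. *$\varphi$ is invariant over open models;*
2. *$\varphi$ is invariant over open Aleksandrov models;*
3. *$\varphi\leftrightarrow\varphi^\flat$ is valid in all open models;*
4. *$\varphi$ is equivalent over open models to a formula of $\mathcal L_{PDL}$.*

*Proof.* The implications from 1 to 2 and from 3 to 4 are immediate.

Assume 2, and let $\mathcal X$ be an open Aleksandrov model with shadow $M$. For any realization of $M$, the map $\rho$ is an observational bisimulation between that realization and $\mathcal X$. So $M$ settles $\varphi$ at each point, with the value that $\varphi$ has there in $\mathcal X$. By Corollary 1, $\varphi\leftrightarrow\varphi^\flat$ holds in $\mathcal X$. Lemma 1 now gives 3.

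To derive 1 from 4, fix an observational bisimulation $Z$. Call $A\subseteq X$ and $A'\subseteq X'$ *matched* if $x\in A\Leftrightarrow x'\in A'$ whenever $xZx'$. A point $x$ lies in $cl(h^{-1}(A))$ iff $h(U)$ meets $A$ for every open $U\ni x$. Hence $[\![\epsilon]\!]$ and $[\![a]\!]$ preserve matched pairs. So do complements and arbitrary unions. If $[\![\pi]\!]$ preserves matched pairs, then so does $[\![\pi^*]\!]$, by transfinite iteration to the least fixed point. Simultaneous induction on formulas and programs shows that every formula of $\mathcal L_{PDL}$ has matched truth sets. ∎

### 4.2 The First-Order Characterization

One might suspect that Theorem 3 depends on the weakness of modal languages, which cannot compare hidden states with one another. Over Aleksandrov spaces we can allow such comparisons.

Let $\mathcal L_{FO}$ be first-order logic with equality, atomic formulas $p(x)$, and path predicates $x\,\pi\,y$. Here $\pi$ is a regular program built from the steps $\dot a$ and $\epsilon$, and from tests given by $\mathcal L_{FO}$-formulas with one free variable. Programs are read relationally. The standard translation embeds $\mathcal L_{det}$ in $\mathcal L_{FO}$.

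**Lemma 2.** *From $\theta(x)\in\mathcal L_{FO}$ one can compute $\chi\in\mathcal L_{det}$ such that every pointed open Aleksandrov model $(\mathcal X,x)$ is observationally bisimilar to a pointed open Aleksandrov model $(\mathcal Y,y)$ with*

$$\mathcal Y\models\theta(y)\quad\text{iff}\quad\mathcal X,x\models\chi.$$

This is proved in Appendix A.7.

**Theorem 4.** *Over open Aleksandrov models, a formula $\theta(x)\in\mathcal L_{FO}$ is invariant iff it is equivalent to a formula of $\mathcal L_{PDL}$. For invariant $\theta$, such a formula can be computed.*

*Proof.* If $\theta$ is invariant, it is equivalent to the formula $\chi$ of Lemma 2. Then $\chi$ is invariant over open Aleksandrov models, so it is equivalent to $\chi^\flat$ by Theorem 3. The converse also follows from Theorem 3. ∎

## 5 Future Work

In the setting of total open functions and regular programs, a deterministic explanation need not add to the observable distinctions of PDL, and whatever is independent of the explanation can already be said in PDL.

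Several questions remain. We have made no attempt to keep $\varphi^\flat$ small; how much more succinct than PDL are the invariant deterministic formulas? Does Theorem 4 extend to arbitrary spaces, with quantification over neighbourhoods in place of the preorder? Is there a conservativity theorem for the subset semantics of [1], with tests that refer to the agent's current knowledge? Finally, Theorem 2 shows that independent chances can carry us beyond PDL, and it would be interesting to identify exactly how far.

## A Proofs and Details

### A.1 Definability

Fix an ordered PDL model $M$, and let $T$ be a finite set. A set $A\subseteq W\times T$ is **definable** if each slice $\{w:(w,t)\in A\}$ is the truth set of a formula of $\mathcal L_{PDL}$. A relation $S$ on $W\times T$ is definable if each slice $\{(w,w'):(w,t)S(w',t')\}$ is the relation of a program of $\mathcal L_{PDL}$. A map into a finite set is definable if its fibres are.

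Definable sets are closed under Boolean operations, and under adding or projecting away finite coordinates. Definable relations are closed under finite union, composition and restriction to definable sets. They are also closed under reflexive transitive closure, by Kleene's conversion of finite automata to regular expressions. The preimage of a definable set under a definable relation is definable.

Each of these operations is an effective manipulation of formulas and programs that does not refer to $M$. We use no others, so all definitions obtained below are computable and independent of $M$.

### A.2 Goals and forecasts

A **system** is a set $N$ with serial relations $S_a$, for $a\in\Pi$. Plans and networks in $N$ are defined as in Section 3.1. For $\sigma$ in the domain of $P$, put $P_\sigma(\sigma')=P(\sigma\sigma')$. The **width** of a plan is the number of maximal words in its domain. An **exit** is a word $\sigma a$ outside the domain such that $\sigma$ is inside it.

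A **goal structure** on $N$ is a finite set $Q$ together with sets $F(n)\subseteq Q$ and $D_a(n)\subseteq Q\times Q$, for $n\in N$ and $a\in\Pi$. A plan or network $P$ **achieves** $q_0\in Q$ if there are a word $a_1\cdots a_l$ in its domain ($l\ge0$) and goals $q_1,\dots,q_l$ such that

$$(q_{i-1},q_i)\in D_{a_i}(P(a_1\cdots a_{i-1}))\ \text{ for }1\le i\le l,\qquad q_l\in F(P(a_1\cdots a_l)).$$

Let $g(P)$ be the set of goals achieved. For $\vec\tau=(\tau_a)_a\in(2^Q)^\Pi$, define

$$\delta(n,\vec\tau)=F(n)\cup\{q:(q,q')\in D_a(n)\text{ for some }a\text{ and }q'\in\tau_a\}.$$

Reading $g(P_a)$ as empty when $a$ is outside the domain, we have

$$g(P)=\delta\big(P(\emptyset),(g(P_a))_a\big).\tag{1}$$

Extending a plan can only enlarge $g$. Each achieved goal is witnessed by one word, so every plan can be pruned to width at most $\max(1,|Q|)$ without changing $g$.

A **forecast** for $Q$ is a map $\lambda:N\to2^Q$ such that:

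- **(F1)** $\lambda(n)=\delta(n,(\lambda(n_a))_a)$ whenever $nS_an_a$ for every $a$;
- **(F2)** every $n$ is the root of a plan $P$ with $\lambda(n)\subseteq g(P)$.

**Lemma 3.** *Let $\lambda$ be a forecast.*

*(a) For every plan or network $P$, we have $g(P)\subseteq\lambda(P(\emptyset))$.*

*(b) Every plan $P$ extends to a plan $P^+$ with $g(P^+_\sigma)=\lambda(P(\sigma))$ for all $\sigma$ in the domain of $P$.*

*Proof.* Part (a) follows by induction on the length of a witnessing word, using (F1) and seriality. For (b), attach at each exit $\sigma a$ a plan given by (F2), rooted at some $S_a$-successor of $P(\sigma)$. By (a), each attached plan achieves exactly the forecast of its root. Now apply (1) and (F1) from the leaves of $P$ upward. ∎

### A.3 Selection

The next lemma adds finitely much hidden information to each state, so as to produce a forecast while preserving definability.

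Given a goal structure $Q$ on $N$ and an element $m=(n,\vec\tau)$ of $N\times(2^Q)^\Pi$, write $\bar m=n$ and $\lambda'(m)=\delta(n,\vec\tau)$. Define

$$m\,S'_a\,m'\quad\text{iff}\quad\bar m\,S_a\,\overline{m'}\ \text{ and }\ \lambda'(m')=\tau_a.$$

We transfer the goal structure to such elements by evaluating $F$ and $D_a$ at $\bar m$.

**Lemma 4 (Selection).** *Let $Q$ be a goal structure on a system $N$, and let $r\ge\max(1,|Q|)$. There is a set $N'\subseteq N\times(2^Q)^\Pi$, some of whose members are called* slack, *with the following properties.*

- **(S1)** *Every plan in $N$ of width at most $r$ is the projection of a plan in $N'$ with a slack root.*
- **(S2)** *The relations $S'_a$ make $N'$ a system, on which $\lambda'$ is a forecast for $Q$.*
- **(S3)** *Suppose that $n\in N$, that $m_a\in N'$ and $nS_a\bar m_a$ for every $a$, and that $m_a$ is slack for all but at most one $a$. Then $(n,(\lambda'(m_a))_a)\in N'$.*
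- **(S4)** *If $Q$ is the disjoint union of two goal structures and $\lambda$ is a forecast on $N$ for the first, then $\lambda(\bar m)\subseteq\lambda'(m)$ for every $m\in N'$.*
- **(S5)** *If $N$, its relations and its goal structure are definable, then so are $N'$, its relations and $\lambda'$.*

*Proof.* For $A\subseteq A'\subseteq N\times2^Q$, say that $(n,\vec\tau)$ is *supported by* $(A,A')$ if there are states $n_a$ with $nS_an_a$ such that $(n_a,\tau_a)$ lies in $A'$ for every $a$, and in $A$ for all but at most one $a$.

Given $C\subseteq N\times2^Q$, put $C_0=C$. Let $C_{i+1}$ be the least $A'\supseteq C_i$ that contains $(n,\delta(n,\vec\tau))$ whenever $(n,\vec\tau)$ is supported by $(C_i,A')$. Let $\widehat C_{i+1}$ be the set of elements supported by $(C_i,C_{i+1})$. Both sequences are increasing, and

$$m\in\widehat C_i\quad\text{implies}\quad(\bar m,\lambda'(m))\in C_i.\tag{2}$$

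We can *decorate a plan $P$ from $C$* as follows. At each exit $\sigma a$, choose a pair $(n_{\sigma a},\tau_{\sigma a})\in C$ with $P(\sigma)S_an_{\sigma a}$. Working upward through the domain of $P$, put

$$\tau_\sigma=\delta(P(\sigma),(\tau_{\sigma a})_a),\qquad P'(\sigma)=(P(\sigma),(\tau_{\sigma a})_a).$$

Then $P'$ respects the relations $S'_a$. We claim that

$$P'(\sigma)\in\widehat C_j,\quad\text{where $j$ is the width of }P_\sigma.\tag{3}$$

We use induction from the leaves, together with (2). If $\sigma$ has no child in the domain, the pairs at all its children lie in $C_0$. If it has exactly one, that child's pair lies in $C_j$ and the others lie in $C_0$. If it has several, each of their subplans has width at most $j-1$, so all the pairs lie in $C_{j-1}$. This proves (3).

Now let $B$ consist of the pairs $(n,\tau)$ such that $\tau$ is maximal under inclusion among the sets $g(P)$, for plans $P$ rooted at $n$. Since $Q$ is finite, every $n$ occurs in such a pair. Define

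$$N'=\widehat B_{r+1},$$

and call the members of $\widehat B_r$ slack. Decorating from $B$ and using (3) gives (S1). Property (S3) follows from (2).

*Proof of (S2).* Condition (F1) is built into $S'_a$. For seriality and (F2), call a pair $(n,\tau)$ *attained* if some plan $P'$ in $N'$ has a root $m$ with $\bar m=n$ and $\lambda'(m)=\tau\subseteq g(P')$.

First let $(n,\tau)\in B$. Choose a plan $P$ of width at most $r$, rooted at $n$, with $g(P)=\tau$, and decorate it from $B$. By (3), $P'$ is a plan in $N'$. Attach at each exit $\sigma a$ of $P$ a plan rooted at $n_{\sigma a}$ that achieves exactly $\tau_{\sigma a}$. By (1), the resulting extension of $P$ achieves exactly $\tau_\emptyset$. Thus $\tau\subseteq\tau_\emptyset$, and maximality gives equality. Since $g(P')=g(P)$, the pair $(n,\tau)$ is attained.

Next suppose that $m=(n,\vec\tau)\in N'$, and that for every $a$ there is an $S_a$-successor $n_a$ of $n$ with $(n_a,\tau_a)$ attained. Attach the witnessing plans below $m$. This gives a plan in $N'$ that contains an $S'_a$-successor of $m$ for every $a$ and, by (1), achieves all of $\lambda'(m)$. In particular, $(n,\lambda'(m))$ is attained.

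By induction on the generation of $B_1,\dots,B_{r+1}$, every pair in $B_{r+1}$ is attained. The preceding paragraph therefore applies to every $m\in N'$, which proves seriality and (F2).

*Proof of (S4).* Let $A=\{(n,\tau):\lambda(n)\subseteq\tau\}$. By Lemma 3(b), every plan rooted at $n$ has an extension achieving all of $\lambda(n)$. Maximality therefore gives $B\subseteq A$. If $nS_an_a$ and $(n_a,\tau_a)\in A$ for every $a$, then $(n,\delta(n,\vec\tau))\in A$, by (F1) and the monotonicity of $\delta$. Hence $B_{r+1}\subseteq A$, and (2) gives the result.

*Proof of (S5).* Suppose that $C_i$ is definable. Relate $(n,\tau)$ to $(n',\tau')$ if, for some $a$ and $\vec\tau$:

- $nS_an'$, $\tau_a=\tau'$ and $\delta(n,\vec\tau)=\tau$;
- for every $b\ne a$, some $S_b$-successor $n_b$ of $n$ has $(n_b,\tau_b)\in C_i$.

This relation is definable, and $C_{i+1}$ is the preimage of $C_i$ under its reflexive transitive closure. So if $C$ is definable, then so are all the sets $C_i$ and $\widehat C_i$.

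It remains to define $B$. Take $C=N\times\{\emptyset\}$. Pruning a plan $P$ and decorating it from $C$ shows, by (1)–(3), that $(P(\emptyset),g(P))\in C_r$. Conversely, induction using (1) shows that for every $(n,\tau)\in C_r$, some plan rooted at $n$ achieves all of $\tau$. Thus $B$ consists of those pairs in $C_r$ whose second coordinate is maximal for the given first coordinate. Its slices are Boolean combinations of slices of $C_r$. ∎

### A.4 The conservative realization

Effectively list all formulas of the form $\langle\pi\rangle\psi$ as $\theta_1,\theta_2,\dots$, so that every such formula properly occurring in $\theta_k$, including inside a test, precedes $\theta_k$.

For $\theta_k=\langle\pi\rangle\psi$, choose a finite automaton $\mathcal A_k$ for the regular expression $\pi;\psi?$, with initial state $s_k$. Its transitions are labelled by steps $\dot a$, by $\epsilon$, or by tests. A *run* on a model is a finite sequence of pairs (point, automaton state) that follows these transitions, and it is *accepting* if it ends in a final state. In an Aleksandrov model, $\theta_k$ holds at $x$ iff an accepting run starts at $(x,s_k)$.

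Let $Q_k$ be the disjoint union of the state sets of $\mathcal A_1,\dots,\mathcal A_k$, and let $c_k$ be the number of words of length at most $k$. Put

$$r_0=1,\qquad r_{k+1}=r_k+c_k(1+|Q_k|)+|Q_{k+1}|.$$

We construct definable systems $N_k$, each with a goal structure on $Q_k$ and a forecast $\lambda_k$. Each system projects to the previous one. We write $S_a$ for the relations at every level, and $\rho$ for the projection to $W$. Start with $N_0=(W,(R_a)_a)$ and the empty forecast.

Suppose that $N_k$ has been constructed. For $n\in N_k$, put $n\Vdash p$ if $\rho(n)\in v(p)$. For $1\le i\le k$, put $n\Vdash\theta_i$ if $s_i\in\lambda_i(n')$, where $n'$ is the projection of $n$ to $N_i$. Extend $\Vdash$ to Boolean combinations. This covers all tests of $\mathcal A_{k+1}$.

We can now run $\mathcal A_{k+1}$ on $N_k$, reading tests by $\Vdash$, reading $\dot a$ as $S_a$, and reading $\epsilon$ as the relation $\rho(n)\le\rho(n')$. For each state $q$ of this automaton, define

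$$E_q=\{w:\text{an accepting run starts at }(n,q)\text{ for some }n\in N_k\text{ with }w\le\rho(n)\}.$$

Write $q\leadsto_nq'$ if a possibly empty sequence of test transitions, all passed by $n$, leads from $q$ to $q'$. Add the states of $\mathcal A_{k+1}$ to the goal structure on $N_k$ by declaring that:

- $q\in F(n)$ iff $q\leadsto_nq'$ for some $q'$ that is final, or that has an $\epsilon$-transition to some $q''$ with $\rho(n)\in E_{q''}$;
- $(q,q'')\in D_a(n)$ iff $q\leadsto_nq'$ for some $q'$ with an $\dot a$-transition to $q''$.

This goal structure on $Q_{k+1}$ is definable. Lemma 4, applied with $r=r_{k+1}$, gives $N_{k+1}$ and $\lambda_{k+1}$.

Let $X$ consist of all sequences $x=(x^k)_{k\ge0}$ such that $x^k$ is a network in $N_k$, each $x^k$ is the projection of $x^{k+1}$, and

$$g(x^k_\sigma)=\lambda_k(x^k(\sigma))\qquad\text{for all }k\text{ and }\sigma.\tag{4}$$

Here $g$ is computed for $Q_k$. Define $f_a(x)=(x^k_a)_k$ and $\rho(x)=x^0(\emptyset)$. Clearly $X$ is closed under each $f_a$.

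**Lemma 5.** *For each $n\in N_k$ there is $x\in X$ such that $x^k(\emptyset)=n$ and $x^j(\emptyset)$ is slack for all $j>k$.*

*Proof.* For $j\ge k$ we construct a plan $P^j$ in $N_j$ of width at most $r_j$. Let $P^k$ consist of the root $n$ alone.

Given $P^j$, use seriality to include all words of length at most $j$ in its domain, and then apply Lemma 3(b). Of the words added by that lemma, retain just one witness, with its prefixes, for each forecast goal at each word of length at most $j$. The resulting extension $\widetilde P^j$ of $P^j$ satisfies

$$g(\widetilde P^j_\sigma)=\lambda_j(\widetilde P^j(\sigma))\qquad\text{for }|\sigma|\le j.$$

Its width is at most $r_j+c_j+c_j|Q_j|\le r_{j+1}$. By (S1), it lifts to a plan $P^{j+1}$ with the same domain and a slack root.

Define $x^i(\sigma)$ as the projection to $N_i$ of $\widetilde P^j(\sigma)$, for any $j\ge\max(i,k,|\sigma|)$. This is independent of $j$, and gives a compatible sequence of networks with the required roots.

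To check (4), let $q\in\lambda_i(x^i(\sigma))$. By (S4), $q\in\lambda_j(\widetilde P^j(\sigma))$ for such a $j$. So $\widetilde P^j_\sigma$ achieves $q$, and hence so does $x^i_\sigma$. The other inclusion is Lemma 3(a). ∎

**Lemma 6.** *If $n\in N_k$, $y\in X$ and $nS_ay^k(\emptyset)$, then there is $x\in X$ with $x^k(\emptyset)=n$ and $f_a(x)=y$.*

*Proof.* Put $y[a]=y$. For each $b\ne a$, obtain $y[b]\in X$ by applying Lemma 5 to an $S_b$-successor of $n$.

We define $m_j\in N_j$ such that $m_j\,S_b\,y[b]^j(\emptyset)$ for all $b$. For $j\le k$, take the projection of $n$. For $j\ge k$, put

$$m_{j+1}=\Big(m_j,\ \big(\lambda_{j+1}(y[b]^{j+1}(\emptyset))\big)_b\Big).$$

The roots with $b\ne a$ are slack, so $m_{j+1}\in N_{j+1}$ by (S3). It has the required successors by the definition of the relations on $N_{j+1}$.

Now set $x^j(\emptyset)=m_j$ and $x^j(b\sigma)=y[b]^j(\sigma)$. Condition (4) is inherited at nonempty words, and follows at the root from (1) and (F1). ∎

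With $k=0$, Lemma 5 shows that $\rho$ is surjective, and Lemma 6 shows that $\rho^{-1}(R_a(w))\subseteq f_a(\rho^{-1}({\uparrow}w))$. The reverse inclusion holds because $w\le\rho(x)\mathrel{R_a}\rho(f_a(x))$ implies $w\mathrel{R_a}\rho(f_a(x))$. Thus $X$ is a realization of $M$.

**Lemma 7 (Truth Lemma).** *If $\psi$ is a Boolean combination of atoms and $\theta_1,\dots,\theta_k$, then $x\models\psi$ iff $x^k(\emptyset)\Vdash\psi$.*

*Proof.* We use induction on $k$, the case $k=0$ being immediate. Assume the result for $k$. It suffices to treat $\theta_{k+1}$.

We first show that an accepting run of $\mathcal A_{k+1}$ on $N_k$ starts at $(n,q)$ iff an accepting run on $X$ starts at $(x,q)$ for some $x$ with $x^k(\emptyset)=n$. Runs on $X$ project to runs on $N_k$, by the induction hypothesis for tests. Conversely, we lift a run on $N_k$ from its end backward:

- its last point lifts by Lemma 5;
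- a test transition lifts by the induction hypothesis;
- an $\dot a$-transition lifts by Lemma 6;
- an $\epsilon$-transition lifts by Lemma 5, since the preorder on $X$ depends only on $\rho$.

It follows that $\rho(x)\in E_q$ iff an accepting run on $X$ starts at $(y,q)$ for some $y\ge x$.

Now cut a run from $(x,q)$ at its first $\epsilon$-transition, if it has one. The initial part consists of tests and actual executions, and the existence of an accepting remainder is recorded by the sets $E_{q''}$. By the definitions of $F$ and $D_a$, an accepting run therefore starts at $(x,q)$ iff $q\in g(x^{k+1})$. By (4), this is equivalent to $q\in\lambda_{k+1}(x^{k+1}(\emptyset))$. Take $q=s_{k+1}$. ∎

*Proof of Theorem 1.* Given $\varphi$, compute the least $k$ such that $\varphi$ is a Boolean combination of atoms and $\theta_1,\dots,\theta_k$. By Lemmas 5 and 7,

$$\rho([\![\varphi]\!])=\{\rho(n):n\in N_k\text{ and }n\Vdash\varphi\}.$$

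The right side is definable by a formula computed independently of $M$. Let $\varphi^\flat$ be that formula. Finally, $x\models\Diamond\varphi$ iff some $w\ge\rho(x)$ lies in $\rho([\![\varphi]\!])$, which holds iff $x\models\Diamond\varphi^\flat$. ∎

### A.5 Free realizations

The argument is a variant of the known proofs that path-based logics cannot evaluate AND–OR trees [18,19].

*Proof of Theorem 2.* Fix distinct $a,b\in\Pi$, and interpret all other programs like $a$. Consider the following standard model, where $k$ ranges over the natural numbers. The atom $p$ holds only at $z$, and all other atoms are false.

| State | $a$-successors | $b$-successors |
|---|---|---|
| $z$ | $z$ | $z$ |
| $s_0$ | $z$ | $z$ |
| $t_0$ | $t_0$ | $t_0$ |
| $u_k$ | $s_k,t_k$ | $s_k,t_k$ |
| $u'_k$ | $s_k$ | $s_k,t_k$ |
| $u''_k$ | $s_k,t_k$ | $s_k$ |
| $t_{k+1}$ | $u_k$ | $u_k$ |
| $s_{k+1}$ | $u'_k,u''_k$ | $u'_k,u''_k$ |

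Let $\varphi=[(\dot a\cup\dot b)^*]\neg p$. By induction, every network rooted at $s_k$ reaches $z$ along some word over $\{a,b\}$. From $t_k$, however, there is a plan on all such words of length at most $2k$ whose branches all run through $t_k,u_{k-1},t_{k-1},\dots,t_0$. Any state whose network extends this plan satisfies $\varphi$. In a free realization, therefore, $\rho([\![\varphi]\!])$ contains every $t_k$ and no $s_k$.

We show that no formula of $\mathcal L_{PDL}$ defines such a set. Give atoms depth $0$, let Boolean operations take the maximum depth, and let $\langle\pi\rangle\psi$ have depth one more than the maximum depth of $\psi$ and the tests of $\pi$. Write $\equiv_k$ for agreement on formulas of depth at most $k$.

Suppose that $w$ and $w'$ agree on atoms and that, for each atomic program, their successors realize the same $\equiv_k$-classes. Then $w\equiv_kw'$. To see this, use induction on $j\le k$, and consider an accepting run from $w$ for a diamond formula of depth $j$. The tests before its first move have smaller depth, so they also hold at $w'$. If the run moves to a successor, the existence of its remainder is expressed there by a formula of depth at most $j$. That formula also holds at a corresponding successor of $w'$.

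We now prove that $t_k\equiv_ks_k$. This is clear for $k=0$. Assuming it for $k$, the preceding observation gives

$$u_k\equiv_ku'_k\equiv_ku''_k\qquad\text{and}\qquad t_{k+1}\equiv_ks_{k+1}.$$

By the table, every path from either of $t_{k+1}$ and $s_{k+1}$ is matched by a path from the other that uses the same programs and is identical from the third state onward. Corresponding states are $\equiv_k$-equivalent, so the two paths pass the same tests of depth at most $k$. Hence $t_{k+1}\equiv_{k+1}s_{k+1}$. ∎

### A.6 Passing to Aleksandrov models

*Proof of Lemma 1.* Let $\varphi$ be satisfied in an open model $\mathcal X$, and let $\Sigma$ be its finite Fischer–Ladner closure [11]. For $z\in X$, put

$$O(z)=X\setminus\bigcup\{[\![\Diamond\psi]\!]:\Diamond\psi\in\Sigma,\ z\not\models\Diamond\psi\}.$$

This is an open neighbourhood of $z$, and $y\in O(z)$ implies $O(y)\subseteq O(z)$.

Let $H=X\times\Pi^*$ and $e(x,\sigma)=f_\sigma(x)$. Define a preorder on $H$ by

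$$(x,\sigma)\le(y,\sigma')\quad\text{iff}\quad\sigma=\sigma'\text{ and }f_\eta(y)\in O(f_\eta(x))\text{ for every prefix }\eta\text{ of }\sigma.$$

Let $a$ send $(x,\sigma)$ to $(x,\sigma a)$, and pull the valuation back along $e$. These functions are open for the up-set topology, because $(x,\sigma a)\le(y,\sigma a)$ implies $(x,\sigma)\le(y,\sigma)$. Moreover, $e({\uparrow}h)$ is open in $X$ for every $h\in H$. This follows by induction, using the openness of $f_a$, from

$$e({\uparrow}(x,\emptyset))=O(x),\qquad e({\uparrow}(x,\sigma a))=f_a\big(e({\uparrow}(x,\sigma))\big)\cap O(f_{\sigma a}(x)).$$

We prove by induction on $\psi\in\Sigma$ that $h\models\psi$ iff $e(h)\models\psi$. As $e$ is surjective, this suffices. Only the diamond case needs attention. Assuming the claim for the tests in $\pi$, we establish two facts by induction on $\pi$.

(i) If $h$ is $\pi$-related to $h'$, $\langle\pi\rangle\chi\in\Sigma$ and $e(h')\models\chi$, then $e(h)\models\langle\pi\rangle\chi$.

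For $\epsilon$, this follows from $e(h')\in O(e(h))$. For $\dot a$ and tests it is immediate. Sequencing and union use the closure conditions on $\Sigma$. For iteration, use induction on the number of iterations and the fact that $\langle\pi\rangle\langle\pi^*\rangle\chi\in\Sigma$ whenever $\langle\pi^*\rangle\chi\in\Sigma$.

(ii) For $A\subseteq H$, put $A^\circ=\{z:e^{-1}(z)\subseteq A\}$. Then $[\![\pi]\!]_{\mathcal X}(A^\circ)\subseteq([\![\pi]\!]_HA)^\circ$.

For $\epsilon$, suppose that $e(h)\in cl(A^\circ)$. The open set $e({\uparrow}h)$ meets $A^\circ$, so ${\uparrow}h$ meets $A$. The cases of $\dot a$, tests, sequencing and union follow directly, using monotonicity. For iteration, let $C=[\![\pi^*]\!]_HA$. Then $A^\circ\subseteq C^\circ$ and

$$[\![\pi]\!]_{\mathcal X}(C^\circ)\subseteq([\![\pi]\!]_HC)^\circ\subseteq C^\circ,$$

so $[\![\pi^*]\!]_{\mathcal X}(A^\circ)\subseteq C^\circ$.

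Fact (i) gives one direction of the claim for $\langle\pi\rangle\chi$. Fact (ii), with $A=[\![\chi]\!]_H$, gives the other. ∎

### A.7 First-order formulas

*Proof of Lemma 2.* We construct $\mathcal Y$ from a tree, translate $\theta$ into weak chain logic on that tree, and then eliminate the chain quantifiers. The last step is a variant of Carreiro's theorem [7]. We prove it directly because some edges of our trees must remain functional.

*The model.* Unravel $(\mathcal X,x)$ into a tree $T$ whose root is labelled $x$. A node labelled $z$ has one $\dot a$-child labelled $f_a(z)$, for each $a$. It also has countably infinitely many $\epsilon$-children labelled $z'$, for each $z'\ge z$. When $\dot a$ and $\epsilon$ are read as child relations, every node satisfies the same formulas of $\mathcal L_{det}$ as its label.

The points of $\mathcal Y$ are the pairs $(t,u)$ such that $u$ is $t$ or a descendant of $t$, and the path from $t$ to $u$ does not begin with an $\epsilon$-edge. Atoms are evaluated at $t$. Put $(t,u)\le(t',u')$ if a possibly empty sequence of $\epsilon$-edges leads from $t$ to $t'$.

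If the path from $t$ to $u$ begins with $\dot a$, let $f_a(t,u)=(t',u)$, where $t'$ is reached along this path by that edge and all the $\epsilon$-edges immediately following it. Otherwise, let $f_a(t,u)=(t',t')$, where $t'$ is the $\dot a$-child of $t$. Then

$$f_a({\uparrow}(t,u))=\{(t',u')\in Y:\text{ a path of the form }\epsilon^*\dot a\epsilon^*\text{ leads from }t\text{ to }t'\}.$$

For the inclusion from right to left, take the preimage $(s,u')$, where $s$ is the source of the $\dot a$-edge. The displayed set is an up-set, so $\mathcal Y$ is open. The same equation, with the openness of $\mathcal X$, shows that mapping $(t,u)$ to the label of $t$ is a bisimulation of shadows. Let $y$ be the pair whose coordinates are both the root.

*Translation into weak chain logic.* This logic has the ancestor order, the child relations and the atoms. It quantifies over nodes and over finite chains, that is, finite sets linearly ordered by ancestry.

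Call a relation on $T$ *downward* if it relates each node only to itself or its descendants. The downward relations expressible in weak chain logic, possibly with parameters, are closed under finite union and composition. They are also closed under reflexive transitive closure, since a finite chain can list the intermediate nodes. By Kleene's construction, reachability by such relations under a finite control is expressible too.

Represent each variable of $\theta$ by a pair of node variables. The domain, preorder, functions and valuation of $\mathcal Y$ are expressible. For a path predicate, assume inductively that its tests are expressible, and take an automaton for its program.

A run from $(t,u)$ with no $\epsilon$-transitions visits only points of the forms $(s,u)$ and $(s,s)$, with $s$ moving downward. Keeping $u$ as a parameter and recording the form in the finite control, we can express the existence of such a run between two given configurations.

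An arbitrary run consists of such segments linked by $\epsilon$-transitions, and these transitions constrain only first coordinates. We may therefore quantify existentially over the second coordinates at both ends of each middle segment. This leaves downward relations on first coordinates, and a second use of reachability expresses the whole run. Thus $\mathcal Y\models\theta(y)$ is expressed by a sentence of weak chain logic on $T$, computed from $\theta$.

*Eliminating chain quantifiers.* Treat node variables as singleton chains, which are definable using inclusion and chain quantifiers. We show that every formula with free chain variables $Z_1,\dots,Z_m$ is equivalent to a modal formula evaluated at the root, with the $Z_j$ as additional atoms.

Let $d=(\epsilon\cup\bigcup_a\dot a)^*$. The atomic formulas can be taken to be those expressed by

$$[d](Z\to Z'),\qquad\langle d\rangle(Z\wedge p),\qquad\langle d\rangle(Z\wedge\langle\pi\rangle Z'),$$

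where $\pi$ is a child relation or $d$. Boolean operations present no difficulty.

It remains to eliminate $\exists Z$ in front of a modal formula $\psi$. Let $\Sigma$ be the Fischer–Ladner closure of $\psi$ and the formulas $\langle d\rangle Z_j$. The *type* of a node is the set of members of $\Sigma$ true there. Unfolding programs up to their first move expresses each member of $\Sigma$ as a Boolean combination of atoms and formulas $\langle\pi\rangle\psi'$, with $\pi$ a child relation and $\psi'\in\Sigma$. Hence a node's type is computable from its atoms and, for each kind of edge, the set of types of its children.

Call a type *old* when it is computed with $Z$ empty, and *new* when it is computed with a chosen finite chain $Z$. Old types are expressible without $Z$. The chosen chain lies on a finite path $t_0,\dots,t_l$ from the root, and off this path old and new types agree.

For $i<l$, we claim that the sets of new types of the children of $t_i$ are determined by their sets of old types, the kind of edge to $t_{i+1}$, and the old and new types of $t_{i+1}$. We need only know whether a sibling of the same kind shares the old type of $t_{i+1}$.

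- For an $\dot a$-edge, there is no such sibling.
- If the old type contains some $\langle d\rangle Z_j$, there is none, since $Z_j$ is a chain.
- Otherwise there is one. The node $t_{i+1}$ has infinitely many $\epsilon$-siblings with the same label, and only finitely many of their subtrees meet any $Z_j$.

A finite automaton can therefore walk down from the root, guessing the path, membership in $Z$, and the new types. It checks that the first type contains $\psi$, checks each guess against the next using tests on old types, and checks the last against the old types of the children of $t_l$. By induction upward from $t_l$, guesses that pass these checks are correct. Kleene's construction turns this automaton into a modal formula equivalent to $\exists Z\,\psi$.

Applying this elimination to the sentence obtained from $\theta$ gives a formula $\chi\in\mathcal L_{det}$, computed independently of $\mathcal X$. Then $\mathcal Y\models\theta(y)$ iff $\chi$ holds at the root of $T$, which holds iff $\mathcal X,x\models\chi$. ∎
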